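# Hierarchical Bayesian Persuasion: Pivotal Intermediaries and PSPACE-Hardness with Three Actions

Claude

*Autonomous unpublished manuscript*

Information reaches a decision maker through a chain of players, each of whom commits to a garbling of what she receives. Mahzoon (2022) found, in two binary-action settings, that a few pivotal intermediaries determine what gets through, and asked whether this extends to richer decisions. We show that it fails for one fixed problem with three states and three actions, in which the decision maker wants to guess the state. Every monotone voting rule can be built into a hierarchy. In every pure subgame perfect equilibrium, the decision maker is almost always right if the designated intermediaries who are present form a winning coalition, and he almost always takes his default action otherwise. A constant fraction of the intermediaries can be pivotal, and telling the two outcomes apart is PSPACE-hard. Two actions do not suffice for this hardness. With two actions, finitely many states, a unique default action, and ties broken toward forwarding, we solve the $n$-player game for arbitrary preferences by $n+1$ linear programs.

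## 1 Introduction

A report written at the bottom of an organization passes over many desks before it reaches the CEO. Everyone on the way has a stake in the decision and can blur what the report says. A CEO who wants to know how well informed he will be, or whom he should replace, must work out the combined effect of all these people. Can he restrict his attention to a few of them? Can he work out the effect at all?

Mahzoon (2022) gives encouraging answers for binary decisions. With two states, or with a uniform state and linear preferences, a few pivotal players determine the outcome however long the hierarchy is. That paper closes by asking whether a few relevant intermediaries can still be identified when the decision is not binary. We answer this question and find a sharp boundary between two actions and three.

We first solve the binary-action game for any finite state space and any preferences. We assume that the receiver has a unique best action under the prior and that indifferent agents forward what they receive. A recommendation rule gets through if and only if two conditions hold. Every intermediary and the receiver must weakly prefer it to silence. And every intermediary who would like to dilute it must be followed by a *gatekeeper*, an agent who would reject any dilution. The equilibrium outcome is then found by solving at most $n+1$ linear programs.

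Our main result is that three actions admit no comparable description. We fix three states, a prior, and a receiver who wants to guess the state, and we vary only the hierarchy. For any quantified Boolean formula, we build a hierarchy in which the receiver is almost always right if the formula is true, and almost always takes his default action if it is false. This holds in every pure subgame perfect equilibrium, with no tie-breaking assumption.

Even a rough prediction of the outcome is therefore PSPACE-hard. The construction also has two consequences that do not rest on any complexity conjecture. First, the presence of designated intermediaries can act as votes under any monotone voting rule, so a constant fraction of the hierarchy can be pivotal. Second, the set of outcomes that get through can require exponentially many convex pieces, against $n+1$ with two actions.

The intuition is as follows. An intermediary garbles a report only if her superiors would forward the garbled version. She can thus block one report exactly when a certain noisier report is *not* blocked, which is a logical negation. Two intermediaries with different favorite garblings produce a NOR gate. The gate acts on a whole family of reports at once, so a few more players can double the complexity of the set that gets through. The difficulty is that outcomes have only six dimensions and payoffs are linear in them, so all the gates must share the same small space without interfering.

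**Related Literature.** The model is the hierarchical version of Kamenica and Gentzkow (2011), introduced independently by Mahzoon (2022) and by Arieli, Babichenko and Sandomirskiy (2022). Both papers characterize the sender's problem by recursive incentive constraints, and our binary-action result solves their recursion explicitly. Arieli et al. also observe that a later mediator can cancel the profitable deviations of an earlier one. Our gates are built on that observation. In the sequential model of Li and Norman (2021), by contrast, players add information.

Persuasion by one sender in an explicitly given finite problem is a linear program. Hardness has been obtained from succinctly described state spaces (Dughmi and Xu, 2016), from many receivers (Babichenko et al., 2021; Zabarnyi, 2026), and from simultaneous senders (Hossain et al., 2024). Hązła et al. (2018) prove PSPACE-hardness of Bayesian reasoning in networks of truthful agents. Jeroslow (1985) encodes alternating quantifiers in multilevel linear programs whose dimension grows with the formula. Here the network is a line, the decision problem is fixed, and three signals suffice. Our reduction passes through quantified subset sum, a known source of PSPACE-hardness (Travers, 2006; Fearnley and Jurdziński, 2015).

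Sections 2 and 3 present the model and two facts about equilibria. Section 4 treats two actions, Section 5 treats three, and Section 6 concludes. The lemmas of Section 5 are proved in the appendices.

## 2 Model

There are $n$ players (she) and a receiver (he), who is agent $n+1$. Players $2,\dots,n$ are the *intermediaries*. The state space $\Omega$ and the action space $\mathcal A$ are finite, and the common prior $q$ has full support. Agent $i$ has utility $u_i(\omega,a)$. We describe her by the vectors $v^i_a=(q(\omega)u_i(\omega,a))_{\omega\in\Omega}$, which can be arbitrary.

Fix any finite signal set $\mathcal S\supseteq\mathcal A$. Player 1 commits to a stochastic map from $\Omega$ to $\mathcal S$. Each intermediary in turn commits to a stochastic map from $\mathcal S$ to $\mathcal S$. The receiver then chooses a stochastic map from $\mathcal S$ to $\mathcal A$. Every agent observes all earlier choices. Finally, the state is drawn and the maps are applied in order.

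An *experiment* is a family $z=(z_\sigma)_{\sigma\in\mathcal S}$, where $z_\sigma(\omega)$ is the probability of signal $\sigma$ in state $\omega$. An agent *receives* $z$ if the earlier maps compose to $z$. We write $y\preceq z$ if $y$ is a garbling of $z$. An *outcome* is an experiment $x=(x_a)_{a\in\mathcal A}$ whose signals are actions. It can also be sent up the hierarchy as a recommendation rule. Agent $i$'s payoff from it is
$$U_i(x)=\sum_a v^i_a\cdot x_a .$$

**Assumption 1**: Under the prior, the receiver has a unique best action, called the default action and labeled $0$.

The *no-information outcome* is the one in which action $0$ is always taken.

## 3 Equilibrium

An *equilibrium* is a subgame perfect equilibrium in pure strategies. One always exists, because a finite-horizon game of perfect information with fixed compact choice sets and continuous payoffs has such an equilibrium (Harris, 1985).

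Given an equilibrium, let $\mathcal O_i$ be the set of outcomes of the subgames that begin with a move of agent $i$. Then $\mathcal O_i\subseteq\mathcal O_{i+1}$, and $\mathcal O_2$ is the set from which player 1 effectively chooses. An outcome $y$ is *strictly obedient* for agent $i$ if $v^i_a\cdot y_a>v^i_b\cdot y_a$ whenever $y_a\ne0$ and $b\neq a$.

**Lemma 1**: The following hold in every equilibrium.

a. If $i\le n$, $x\in\mathcal O_i$ and $y\preceq x$, then some subgame in which agent $i+1$ receives $y$ gives player $i$ at most $U_i(x)$. In particular, she weakly prefers $x$ to the no-information outcome.

b. If $y$ is strictly obedient for agents $i,\dots,n+1$, then every subgame in which agent $i$ receives $y$ has outcome $y$.

**Proof**: (a) If $x$ arises after player $i$ receives $z$, then $y\preceq x\preceq z$, so she could have sent $y$.

(b) Use backward induction. Agent $i$ obtains $y$ by forwarding it, or by obeying it if $i=n+1$. Every other outcome that garbles $y$ gives her strictly less. $\blacksquare$

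## 4 Binary-Action Games

Let $\mathcal A=\{0,1\}$. We identify an outcome with the vector $x\in[0,1]^\Omega$ of probabilities of action $1$. Agent $i$'s gain over the no-information outcome is $G_i(x)=(v^i_1-v^i_0)\cdot x$. Assumption 1 says that $G_{n+1}(\mathbf 1)<0$.

**Definition 1. (Forwarding Equilibria)** An equilibrium is *forwarding* if every agent after player 1 who receives an outcome forwards it (in the receiver's case, obeys it) whenever doing so is optimal.

This is the analogue of the tie-breaking conventions in Mahzoon (2022) and Arieli et al. (2022). We use it only in this section.

Player $j$ *wants to dilute* $x$ if $G_j(\mathbf 1-x)>0$, that is, if she prefers action $1$ when action $0$ is recommended. Agent $k$ is a *gatekeeper* at $x$ if $G_k(x)=0$ and $G_k(\mathbf 1)<0$. For $2\le i\le n+1$, let $\Gamma_i$ be the set of outcomes $x$ such that

1. $G_j(x)\ge0$ for $j=i,\dots,n+1$, and
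2. for each player $j\ge i$ who wants to dilute $x$, some agent $k>j$ is a gatekeeper at $x$.

**Proposition 1. (Gatekeepers)** Let $\mathcal A=\{0,1\}$, let $\Omega$ be finite, and let Assumption 1 hold. Forwarding equilibria exist, and in each of them $\mathcal O_i=\Gamma_i$ for $i\geq2$. Their outcomes are exactly the maximizers of $G_1$ over $\Gamma_2$. The set $\Gamma_2$ is a union of at most $n+1$ polytopes, and for rational data an equilibrium outcome can be computed in polynomial time.

*Whether a recommendation rule gets through depends on the order of the intermediaries only through who comes after the last gatekeeper.*

**Proof**: The receiver is a gatekeeper at $0$, so $0\in\Gamma_i$ for all $i$. We first show that, for $2\le i\le n$,
$$\Gamma_i=\{x\in\Gamma_{i+1}:\ G_i(x)\ge G_i(y)\text{ for all }y\in\Gamma_{i+1}\text{ with }y\preceq x\}.\tag{1}$$
The garblings of $x$ are the outcomes $y=\alpha x+\beta(\mathbf 1-x)$ with $\alpha,\beta\in[0,1]$.

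Let $x\in\Gamma_i$. If player $i$ does not want to dilute $x$, then $G_i(y)\le G_i(x)$ for every garbling $y$. If she does, some $k>i$ is a gatekeeper, and $G_k(y)=\beta G_k(\mathbf 1)$. Then $y\in\Gamma_{i+1}$ forces $\beta=0$, and again $G_i(y)\le G_i(x)$.

Conversely, let $x$ belong to the right side of (1). Comparison with $0$ gives $G_i(x)\ge0$. Suppose that $i$ wants to dilute $x$ and no later agent is a gatekeeper. Then no later player wants to dilute $x$. The same is true of $y=x+\beta(\mathbf 1-x)$, because $\mathbf 1-y=(1-\beta)(\mathbf 1-x)$. Each $j>i$ has $G_j(x)>0$ or $G_j(\mathbf 1)\ge0$, so
$$G_j(y)=(1-\beta)G_j(x)+\beta G_j(\mathbf 1)\ge0$$
for small $\beta>0$. Thus $y\in\Gamma_{i+1}$ and $G_i(y)>G_i(x)$, a contradiction. This proves (1).

The set $\Gamma_i$ is the union of the following polytopes, each of which also imposes condition 1. In the first, no player $j\ge i$ wants to dilute. There is one more for each $k\ge i$ with $G_k(\mathbf 1)<0$, in which $G_k(x)=0$ and no player $j>k$ wants to dilute. So $\Gamma_i$ is compact, and maximizing over $\Gamma_2$ takes at most $n+1$ linear programs.

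Finally, we show by backward induction that forwarding strategies exist from agent $i$ on, that they always produce an outcome in $\Gamma_i$, and that they leave each element of $\Gamma_i$ unchanged. This holds for the receiver, since $G_{n+1}(x)\ge0$ implies $G_{n+1}(\mathbf 1-x)<0$.

Suppose it holds for $i+1$. On receiving $z$, player $i$ chooses from the nonempty compact set $\{y\in\Gamma_{i+1}:y\preceq z\}$. By (1), every optimal choice lies in $\Gamma_i$, and forwarding is optimal when $z\in\Gamma_i$. This completes the induction, and player 1 chooses from $\Gamma_2$. $\blacksquare$

With two states, this explains Proposition 4 of Mahzoon (2022). The player called $E^*$ there wants to dilute, and the pivotal player $A^*$ is the only possible gatekeeper at an informative outcome. Information therefore flows only if $A^*$ comes after $E^*$.

## 5 Three-Action Games

The *guessing problem* has $\Omega=\mathcal A=\{0,1,2\}$ and prior $(\frac12,\frac13,\frac16)$. The receiver gets $1$ if his action equals the state and $0$ otherwise.

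**Proposition 2. (Hierarchies Evaluate Formulas)** Let $\Psi$ be a prenex quantified Boolean formula with a 3-CNF matrix and $m\ge0$ free variables, and let $\zeta\in(0,1)$ be rational. One can construct in polynomial time a hierarchy for the guessing problem with rational utilities, a number of players linear in the length of $\Psi$, and $m$ designated intermediaries, such that the following holds.

Take any $J\subseteq\{1,\dots,m\}$ and remove the designated intermediaries outside $J$. In every equilibrium of the resulting game:

a. if $\Psi$ is satisfied by some assignment whose true free variables all have indices in $J$, the receiver guesses the state with probability at least $1-\zeta$;

b. otherwise, he takes the default action with probability at least $1-\zeta$.

*Whether the receiver is informed can depend in an arbitrary monotone way on which of the designated intermediaries are present.*

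Deciding the truth of such formulas with $m=0$ is PSPACE-complete (Stockmeyer and Meyer, 1973). This gives the first corollary.

**Corollary 1**: Fix $\zeta\in(0,\frac14)$. For the guessing problem, it is PSPACE-hard to distinguish hierarchies in which the receiver's payoff is at least $1-\zeta$ in every equilibrium from those in which it is at most $\frac12+\zeta$ in every equilibrium.

The gap is essentially the largest possible, since full information gives him $1$ and no information gives him $\frac12$. Taking $\Psi=z_1\wedge\dots\wedge z_m$ answers the question about pivotal intermediaries.

**Corollary 2**: For every $m\geq1$ and $\zeta\in(0,1)$, some hierarchy for the guessing problem with $O(m)$ players has the following property. In every equilibrium the receiver is right with probability at least $1-\zeta$. After any one of $m$ particular intermediaries is removed, he takes the default action with probability at least $1-\zeta$ in every equilibrium.

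The construction also shows that the geometry of Proposition 1 is lost.

**Proposition 3. (Exponentially Many Pieces)** For every $\ell\ge1$, some hierarchy for the guessing problem with $O(\ell)$ players has the property that, in every equilibrium, $\mathcal O_2$ is not a union of fewer than $2^\ell$ convex sets.

We build these hierarchies backward from the receiver. Section 5.1 confines outcomes to a simple family, Section 5.2 builds the gates, and Section 5.3 proves the two propositions.

### 5.1 Reports

Let $\delta>0$ be small. We give an outcome $x$ the linear coordinates $\xi(x)=(w_1,w_2,e_1,e_2,e_3,e_4)$ defined by
$$x_1=(\delta^4e_1,\ w_1,\ \delta^2e_2),\qquad x_2=(\delta^4e_4,\ \delta^2e_3,\ w_2),\qquad x_0=\mathbf 1-x_1-x_2 .$$
Thus $w_a$ is the probability of a correct guess in state $a$, and the $e_j$ are rescaled error probabilities. The no-information outcome has $\xi=0$. All players will have $v_0=0$, so it gives them payoff zero.

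Fix integers $K\geq 1$ and $L\ge3$, and put
$$g(r)=1+r+\sum_{j=1}^K\min(r,j),\qquad N'=L+1+(K+1)^2,\qquad N=(K+3)(N'+4).$$
The function $g$ is concave, with slopes between $1$ and $K+1$. For a *point* $p=(s,t,r)\in[0,N]^3$, let
$$X(w,p)=w\,(1,1,s,t,r,g(r)).$$
For $w\in[4\delta,1-\delta]$, the *report* $Y(w,p)$ is the outcome with coordinates $w(1,1,s,t,r,g(r)-\delta)$. Roughly, garbling a report lowers $w$ and raises $p$.

A function $f(p)=\lambda_0+\lambda_1s+\lambda_2t+\lambda_3r+\lambda_4g(r)$ is called *admissible*. *Player $f$* is the player with payoff $\lambda_0w_1+\sum_{j=1}^4\lambda_je_j$. Her payoff at $X(w,p)$ is $wf(p)$.

**Conventions.** Norms are supremum norms, and vector inequalities are coordinatewise. After all other parameters are fixed, we choose three small positive numbers $\nu$, $\mu$ and $\delta$, in that order. Let $M\ge2$ be an integer that bounds $K$, $L$, $1/\mu$, the number of players, and the absolute values of the coefficients of all admissible functions used. It does not depend on $\delta$.

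In the estimates, $O(h)$ means a quantity of absolute value at most $M^Ch$ for an absolute constant $C$. Errors $\eta$ always satisfy $\delta\le\eta\le M^{-C'}$ for a sufficiently large absolute constant $C'$.

A *chain* is a list of players ending at the receiver. Its *head* is the player who moves first. Statements about a chain refer to every equilibrium of every hierarchy that ends with it. Let
$$P_0=\{p\ge0:\ s+t\le L,\ r\le K+1\},\qquad Q_0=[0,N]^3 .$$

**Definition 2. (Descriptions)** A pair of sets $P\subseteq P_0$ and $Q\subseteq Q_0$ *describes* a chain with error $\eta$ if:

- for every outcome $x$ of a subgame that begins at the head, $\xi(x)$ is within $\eta$ of $0$ or of some $X(w,p)$ with $w\in[0,1]$ and $p\in Q$;
- whenever the head receives $Y(w,p)$ with $p\in P$, the coordinates of the outcome are within $\eta$ of $X(w,p)$.

So points of $P$ get through, and points outside $Q$ do not.

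**Lemma 2**: There is a chain of $K+4$ players that is described by $(P_0,Q_0)$ with error $O(\delta)$.

Given a chain with error $\eta$, a point $p'\in P_0$ is *worth $u$* to player $f$ if, whenever the head receives a report $Y(w,p')$, the outcome gives player $f$ at least $wu-O(\eta)$. In particular, each $p'\in P$ is worth $f(p')$.

**Lemma 3**: Let $(P,Q)$ describe a chain with error $\eta$, and add player $f$ as the new head. Any pair obtained by the following rules describes the new chain with error $O(\eta)$.

a. *Deletion.* A point $p$ may be deleted from $Q$ if $f(p)\le-\mu$, or if some $p'\ge p+\mu\mathbf 1$ is worth $f(p)+\mu$ to player $f$ in the old chain.

b. *Retention.* A point $p$ may be retained in $P$ if $f(p)\ge\mu$ and $p$ lies in a box with two properties. On the box, $f$ decreases at rate at least $\mu$ in each coordinate. Every $p'\in Q$ outside the box with $p'\ge p-\mu\mathbf 1$ has $f(p')\le f(p)-\mu$. Points that are not retained leave $P$.

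**Proof of Lemmas 2 and 3**: See Appendix A. $\blacksquare$

A *cut* is a player whose function $f$ is affine, with negative coefficients on $s$, $t$ and $r$. For small $\mu$, she deletes the points with $f\le-\mu$ and retains those with $f\ge\mu$.

### 5.2 Gates

We call $d=(s,t)\geq0$ the *address* of the point $(d,r)$. Each address holds a bit, which records whether the noisiest remaining value of $r$ gets through there.

A description $(P,Q)$ has *ceiling* $(c,b,\gamma)$ over a set $D$ of addresses if $c\in\{1,\dots,K\}$, $\gamma>0$, and
$$|b-c-\tfrac12|\le\tfrac14-\gamma,\qquad Q\subseteq\{r\le b\},\qquad D\times[0,c]\subseteq P .$$
An address $d$ is *on* if $(d,b-\nu)\in P$. It is *off* if $Q$ contains no point $(d,r)$ with $r>b-\gamma$. The set $D\times[0,c]$ is room for later gates.

**Lemma 4**: Suppose a description has ceiling $(c,b,\gamma)$ over $D$, with $c\ge2$. Let $\theta\in(0,1)$, and let $\Phi$ consist of one or two linear forms on $\mathbb R^2$ with positive coefficients. By adding one player for each form, and then one cut, we obtain a description with ceiling
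$$(c',b',\gamma')=(c-1,\ 2c-b+\gamma/2,\ \gamma\theta/4)$$
over $D$, in which:

a. $d$ is off if, for some $\varphi\in\Phi$, some address $d'\ge d+\mu\mathbf 1$ with $\varphi(d'-d)\le1-\theta$ was on;

b. $d\in D$ is on if, for every $\varphi\in\Phi$, every address $d'\ge d-\mu\mathbf 1$ with $\varphi(d'-d)\le1$ was off.

If there are two forms and the player for one of them is removed, the conclusions hold with $\Phi$ reduced to the other form.

For an integer $A$ with $2\le A\le L-1$, the *sites* of line $A$ are the addresses $d_k=(k,A-k)$, $k=1,\dots,A-1$. A chain *stores* $T\subseteq\{1,\dots,A-1\}$ on line $A$ with width $\varepsilon\in(0,\frac1{12}]$ if:

- its description has a ceiling over $\{d\ge0:s+t\le A+2\varepsilon\}$;
- every address within $\varepsilon$ of $d_k$ is on when $k\in T$, and off when $k\notin T$.

It stores $T$ *strongly* if, in addition, every address $d\le d_k+\varepsilon\mathbf 1$ is off when $k\notin T$.

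**Lemma 5**: Each of the following operations takes three players.

a. START. The chain of Lemma 2 can be extended to store any singleton on line $L-1$, with $c=K$, $\varepsilon=\frac1{12}$ and $\gamma=\frac1{64L}$.

b. NOT. A chain that stores $T$ on line $A$ can be extended to store the complement of $T$ strongly on line $A$.

c. NOR$(a)$, for an integer $1\le a\le A-2$. A chain that stores $T$ strongly on line $A$ can be extended to store $\{k:k\notin T\text{ and }k+a\notin T\}$ on line $A-a$. One of the three players, the *switch*, can be removed, and then the stored set is $\{k:k\notin T\}$.

Operations (b) and (c) require $c\ge2$. They lower $c$ by one and divide $\varepsilon$ by ten. They multiply $\gamma$ by $\frac18$ and $\frac{\varepsilon}{24a}$, respectively, where $\varepsilon$ is the old width.

**Proof of Lemmas 4 and 5**: See Appendix B. $\blacksquare$

### 5.3 Assembling the Hierarchy

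**Proof of Proposition 2**: *Step 1: one equation.* We use the standard encoding of clauses by subset sum. For each variable $z$ of $\Psi$, introduce a binary variable $\bar z$ and the equation $z+\bar z=1$. For each clause, introduce two binary variables and require that they and the clause's three literals sum to $3$, writing $\bar z$ for $\neg z$. Quantify all new variables existentially, inside the other quantifiers.

Each left side lies between $0$ and $5$. Multiplying the equations by distinct powers of ten and adding them therefore gives one equivalent equation
$$a_1z_1+\dots+a_\ell z_\ell=\tau,$$
with positive integer weights and $\tau\le\sum_i a_i$. We number the variables in the order of quantification, with the $m$ free ones first, and we treat the free ones as existential. The variable $z_i$ ranges over $\{0,1\}$, except that $z_i=0$ when $i\le m$ and $i\notin J$. Case (a) holds exactly when the resulting sentence is true.

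Put $A_i=2+a_1+\dots+a_i$ and $T_\ell=\{\tau+1\}$. Let $T_{i-1}$ be the set of $k\in\{1,\dots,A_{i-1}-1\}$ such that $k+a_iz_i\in T_i$ for some value of $z_i$, if $z_i$ is existential, or for both values, if it is universal. The sentence is true if and only if $1\in T_0$.

*Step 2: the chain.* Take $L=A_\ell+1$ and $K=4\ell+3$. The operations START, NOT, NOT store $T_\ell$ strongly on line $A_\ell$. For $i=\ell,\dots,1$, apply

- NOR$(a_i)$, NOT if $z_i$ is existential;
- NOT, NOR$(a_i)$, NOT, NOT if $z_i$ is universal.

For $i\le m$, designate the switch of NOR$(a_i)$. By Lemma 5, for every $J$, the chain now stores $T_{i-1}$ strongly on line $A_{i-1}$. At the end it stores $T_0$ strongly on line $2$, whose only site is $(1,1)$. Let $\varepsilon$, $b$ and $\gamma$ be the final parameters. They do not depend on $J$.

Add the two cuts
$$1+\frac\varepsilon2-s-\frac{\varepsilon(t+r)}{4K+8}\qquad\text{and}\qquad 1+\frac\varepsilon2-t-\frac{\varepsilon(s+r)}{4K+8}.$$
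They delete all points with $s\ge1+\varepsilon$ or $t\ge1+\varepsilon$, and they retain $(1,1,b-\nu)$ if it is in $P$. Finally, let player 1 be $f_1=r-b+\gamma/2$.

*Step 3: the outcome.* Let $\eta$ be the final error. The equilibrium outcome has coordinates within $\eta$ of $X(w,p)$, where $w=0$ or $p\in Q$.

If $1\notin T_0$, strong storage gives $f_1\le-\gamma/2$ on $Q$. Player 1 gets at least zero, so $w=O(\eta)$. The default action is then taken with probability $1-O(\eta)$.

If $1\in T_0$, player 1 gets at least $\gamma/2-\nu-O(\eta)$ by sending $Y(1-\delta,(1,1,b-\nu))$. Since $f_1\le\gamma/2$ on $Q$, we have $w\ge1-2\nu/\gamma-O(\eta)$. In state $0$ the receiver is right with probability $1-O(\delta^4)$. Taking $\nu\le\gamma\zeta/4$, he is right overall with probability at least $1-\zeta/2-O(\eta)$.

*Step 4: size.* The number $n$ of players is linear in $\ell$. By the update rules in Lemmas 4 and 5, all the parameters $\varepsilon,\theta,\gamma,b$ and all the linear forms have polynomially many bits. The proofs impose polynomially many upper bounds on $\nu$, and then on $\mu$. Each is a fixed arithmetic expression in the parameters chosen earlier. So $\nu$, $\mu$ and $M$ have polynomially many bits.

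Each added player multiplies the error by at most a fixed power of $M$. Hence $\delta=\zeta M^{-Cn}$, for a large absolute constant $C$, keeps every error in the permitted range and makes the final $O(\eta)$ terms smaller than $\zeta/2$. All utilities are then rational and computable in polynomial time. $\blacksquare$

**Proof of Proposition 3**: Let $a_i=2^i$ for $i=1,\dots,\ell$, and let $\tau=\sum_ia_i$. Take $L=2\tau+3$ and $K=2\ell+3$. Store $\{\tau+1\}$ strongly on line $2\tau+2$, and apply NOR$(a_i)$, NOT for each $i$. The resulting chain stores the $2^\ell$ odd numbers $1,3,\dots,\tau+1$ on line $\tau+2$. Choose $\nu<\gamma/2$ and the other constants as above, and add any player 1.

For each odd $k$, the set $\mathcal O_2$ contains an outcome with coordinates within $\eta$ of $X(\frac12,(d_k,b-\nu))$. Suppose a convex subset of $\mathcal O_2$ contains two of these outcomes. Then it contains an outcome within $\eta$ of $X(\frac12,(d_j,b-\nu))$ for some even $j$. By Definition 2, $Q$ contains a point within $O(\eta)$ of $(d_j,b-\nu)$. This is impossible, because the addresses near $d_j$ are off. $\blacksquare$

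## 6 Conclusion

With two actions and ties broken toward forwarding, what gets through a hierarchy is described by individual rationality and one gatekeeper. With three actions, a constant fraction of the intermediaries can be pivotal, and the recursion that defines their incentives can evaluate quantified formulas. Unless P = PSPACE, no polynomial-time method predicts even roughly how well the receiver does, whichever pure equilibrium is selected.

These are worst-case results, and the construction uses finely tuned preferences. It remains open whether natural restrictions, such as a common single-crossing order, restore a short list of pivotal intermediaries. We also leave open the case of two states and three or more actions, and we do not prove a matching upper bound on the complexity.

## 7 Appendix A: Reports

The *ratios* of an outcome with $w_1,w_2>0$ are
$$(\rho_1,\rho_2,\rho_3,\rho_4)=(e_1/w_1,\ e_2/w_1,\ e_3/w_2,\ e_4/w_2).$$

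**Lemma 6**:

a. If $y\preceq Y(w,p)$ and $\xi(y)=X(w',p')+O(\eta)$ with $w'\in[0,1]$, then $w'\le w+O(\eta)$ and $w'\|(p-p')^+\|=O(\eta)$.

b. Let $x$ have $w_1,w_2>0$. Suppose that $w'\le(1-\delta)\min(w_1,w_2)$ and that each ratio of the report $Y(w',p')$ exceeds the corresponding ratio of $x$ by at least $\delta$. Then $Y(w',p')\preceq x$.

**Proof**: (a) Let $x=Y(w,p)$, and write $y_1=h_0x_0+h_1x_1+h_2x_2$ with $h_j\in[0,1]$. The coordinate of state $0$ gives $h_0=O(\delta^4)$. That of state $1$ then gives $w_1(y)=h_1w+O(\delta^2)$, so $w'\le w+O(\eta)$. Since $y_1\ge h_1x_1$, we also have $e_1(y)\ge h_1ws$ and $e_2(y)\ge h_1wt$. Hence $w's'\ge w's-O(\eta)$ and $w't'\ge w't-O(\eta)$. The same argument for $y_2$ gives $w'r'\ge w'r-O(\eta)$.

(b) Let $y=Y(w',p')$ have ratios $\rho'_j$. All the ratios involved are $O(1)$. We solve
$$y_1/w'=h_1\,x_1/w_1+\delta^4h_0\,x_0+\delta^2h_2\,x_2/w_2 .$$
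In states $1$, $0$ and $2$, respectively, this reads
$$\begin{aligned}
h_1+\delta^4h_0x_0(1)+\delta^4h_2\rho_3&=1,\\
h_1\rho_1+h_0x_0(0)+\delta^2h_2\rho_4&=\rho_1',\\
h_1\rho_2+\delta^2h_0x_0(2)+h_2&=\rho_2'.
\end{aligned}$$
Since $x_0(0)=1-O(\delta^4)$, the matrix is within $O(\delta^2)$ of a triangular matrix with unit diagonal. Thus
$$(h_1,h_0,h_2)=(1,\ \rho'_1-\rho_1,\ \rho'_2-\rho_2)+O(\delta^2).$$
All three numbers are positive, and the first equation gives $h_1\le1$.

So $y_1$ uses a fraction at most $1-\delta$ of $x_1$, and fractions $O(\delta^2)$ of $x_0$ and $x_2$. Symmetrically, $y_2$ uses a fraction at most $1-\delta$ of $x_2$, and fractions $O(\delta^2)$ of the other two. The total fraction used of each signal is at most one, and the remainder forms $y_0$. $\blacksquare$

**Proof of Lemma 3**: *Deletion.* Let $x$ be the outcome of a subgame that begins at the new head. It is also the outcome of a subgame that begins at the old head. So $\xi(x)$ is within $\eta$ of $0$ or of some $X(w,p)$ with $p\in Q$. It suffices to show that $w=O(\eta)$ when $p$ has been deleted.

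If $f(p)\le-\mu$, this follows because her payoff is nonnegative. Otherwise, let $p'$ be as in the rule. The ratios of $x$ are $(p,g(r))+O(\eta/w)$, and $g$ has slope at least one. Therefore, unless $w=O(\eta)$ already, Lemma 6(b) gives $Y(w-\eta-\delta,p')\preceq x$. Lemma 1(a) then yields
$$wf(p)\ge w\,(f(p)+\mu)-O(\eta),$$
so $w=O(\eta)$.

*Retention.* Suppose the new head receives $Y(w,p)$ with $p$ retained. The outcome has coordinates $X(w',p')+O(\eta)$, with $w'=0$ or $p'\in Q$. She could have forwarded the report, so
$$(w-w')f(p)+w'\,(f(p)-f(p'))\le O(\eta).\tag{2}$$
By Lemma 6(a), the first term is at least $-O(\eta)$.

If $w'=O(\eta)$, then (2) and $f(p)\ge\mu$ give $w=O(\eta)$, and we are done. By Lemma 6(a), this covers the case in which $p'\ge p-\mu\mathbf 1$ fails. By (2), it also covers the case $f(p')\le f(p)-\mu$.

In the remaining case $p'$ lies in the box, and Lemma 6(a) gives
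$$w'\,(f(p)-f(p'))\ge\mu w'\|(p'-p)^+\|-O(\eta).$$
Then (2) implies that $|w-w'|$ and $w'\|p'-p\|$ are $O(\eta)$. Hence $X(w',p')=X(w,p)+O(\eta)$. $\blacksquare$

**Proof of Lemma 2**: For $r\geq0$, write $g(r)=\min_{0\le k\le K}(\alpha_k+\beta_kr)$, where $\alpha_k=1+k(k+1)/2$ and $\beta_k=K+1-k$. Going backward from the receiver, the chain begins with the following players, all with $v_0=0$.

| Player | $v_1$ | $v_2$ |
|---|---|---|
| balancer | $(-\delta,\ 2,\ -2)$ | $(\delta-1,\ 1,\ \delta)$ |
| guard $k$, for $k=0,\dots,K$ | $(-\delta^{-4},\ (K+2)\delta^{-2},\ -\delta^{-2})$ | $(-\delta^{-4},\ \beta_k\delta^{-2},\ \alpha_k)$ |
| auditor | $(-\delta^{-4},\ N,\ -\delta^{-2})$ | $(-\delta^{-4},\ -\delta^{-2},\ N)$ |

Its head is one more player, with payoff
$$U=N'w_2-w_1-e_1-e_2-(K+2)e_3+e_4 .$$
Guard $k$ has $v_2\cdot x_2=\alpha_kw_2+\beta_ke_3-e_4$. The auditor has $v_1\cdot x_1=Nw_1-e_1-e_2$ and $v_2\cdot x_2=Nw_2-e_3-e_4$.

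*Step 1: strictly obedient outcomes.* Consider an outcome with $w_1\ge4\delta$, $w_2\le w_1$, $e_1,e_2=O(w_1)$ and $e_3,e_4=O(w_2)$. It has $x_0=(1,1-w_1,1-w_2)+O(\delta^2)$ and is strictly obedient for the receiver. The table lists the values of actions $1$ and $2$ at each signal. Action $0$ always has value zero.

| | at $x_0$ | at $x_1/w_1$ | at $x_2/w_2$, if $w_2>0$ |
|---|---|---|---|
| balancer | $\le-\delta+O(\delta^2)$; $\ \le2\delta-w_1+O(\delta^2)$ | $2+O(\delta)$; $\ 1+O(\delta)$ | $-2+O(\delta)$; $\ \delta+O(\delta^2)$ |
| guard $k$ | both negative | $(K+2)\delta^{-2}+O(1)$; $\ \beta_k\delta^{-2}+O(1)$ | negative; $\ \alpha_k+\beta_k\rho_3-\rho_4$ |
| auditor | both negative | $N-\rho_1-\rho_2$; negative | negative; $\ N-\rho_3-\rho_4$ |

Two conclusions follow.

(i) If $x_2=0$, the outcome is strictly obedient for the guards, the balancer and the receiver.

(ii) A report with $s+t\le N'+4$ and $r\le N'+3$ is strictly obedient for every agent after the head. Here we use $r+g(r)\le(K+2)r+1<N$.

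*Step 2: balance.* Let $x$ be the outcome of a subgame that begins at the head. It belongs to $\mathcal O_i$ for every player $i$ of the chain, so Lemma 1(a) applies to each of them. The auditor's payoff is nonnegative, so
$$e_1+e_2+e_3+e_4\le N(w_1+w_2).\tag{3}$$

We claim that $w_2\le w_1+\delta$. Suppose not. Then every $e_j$ is $O(w_2)$, and the receiver strictly prefers action $0$ at $x_0$ and action $2$ at $x_2$.

If he strictly prefers action $1$ at $x_1$, the balancer can move a small fraction of $x_0$ into $x_1$ and still be obeyed. This is profitable, because $v_1\cdot x_0=-\delta+2(w_2-w_1)+O(\delta^2)>0$.

Otherwise $x_1=O(\delta^2w_2)$. The balancer can then send
$$y_0=(1-\tfrac{w_2}4)x_0+x_1,\qquad y_1=0,\qquad y_2=x_2+\tfrac{w_2}4x_0 .$$
The receiver strictly prefers action $0$ at $y_0$. At $y_2$, action $2$ gives him at least $w_2/6$, and the others give at most $w_2(\frac18+O(\delta^2))$. So he obeys. Since $v_2\cdot x_0\ge\delta-O(\delta^2)$, the balancer gains
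$$\tfrac{w_2}4\,v_2\cdot x_0-v_1\cdot x_1\ge w_2\,(\delta/4-O(\delta^2))>0 .$$
Both cases contradict Lemma 1, which proves the claim.

*Step 3: the guards' constraints.* Suppose $w_1\ge4\delta$. By Step 2 and (3), every $e_j$ is $O(w_1)$. By (i), each guard can obtain the outcome $(x_0+x_2,x_1,0)$, so she must have $v_2\cdot x_2\ge0$. If instead $w_1<4\delta$, then $\xi(x)=O(\delta)$. In both cases,
$$e_4\le\alpha_kw_2+\beta_ke_3+O(\delta)\quad\text{for all }k.\tag{4}$$

*Step 4: outcomes are close to reports.* Put $w=w_2$. The inequality $U(x)\ge0$ and (4) with $k=0$ give
$$w_1+e_1+e_2+e_3\le(N'+1)w+O(\delta).$$
If $w=O(\delta)$, then $\xi(x)=O(\delta)$, as required. So we may assume that $w/\delta$ exceeds a large fixed power of $M$. Then $p=(s,t,r)=(e_1,e_2,e_3)/w$ satisfies $s+t+r\le N'+2$.

By Step 2 and (4), the ratios of $x$ are at most $(p,g(r))+O(\delta/w)$. Lemma 6(b) therefore gives $Y(w-2\delta,p+h\mathbf 1)\preceq x$ for some $h=O(\delta/w)$ with $0<h\le1$. By (ii), this report gets through unchanged. Its coordinates are $X(w,p)+O(\delta)$. The head does not prefer it to $x$, so
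$$(w_1-w)+(wg(r)-e_4)\le O(\delta).$$
Both brackets are at least $-O(\delta)$, by Step 2 and (4). Hence both are $O(\delta)$, and $\xi(x)=X(w,p)+O(\delta)$ with $p\in Q_0$.

*Step 5: points of $P_0$ get through.* The head's payoff at $X(w,p)$ is $wf(p)$, where
$$f=N'-1-s-t-(K+2)r+g(r).$$
This function decreases at rate at least one in each coordinate, and $f\ge1$ on $P_0$. If she receives $Y(w,p)$ with $p\in P_0$, forwarding yields that report, by (ii). Together with Step 4, these are the only facts used in the retention argument for Lemma 3. That argument shows that the outcome has coordinates $X(w,p)+O(\delta)$. $\blacksquare$

## 8 Appendix B: Gates

**Proof of Lemma 4**: The new parameters satisfy
$$|b'-c'-\tfrac12|\le|b-c-\tfrac12|+\tfrac\gamma2\le\tfrac14-\gamma',$$
as a ceiling requires. Define
$$V(r)=\sum_{j=1}^K|r-j|+(K+1-2c)\,r+\text{constant},$$
with the constant chosen so that $V(c)=0$. This function is admissible, because $|r-j|=r+j-2\min(r,j)$. It is convex and equals $|r-c|$ on $[c-1,c+1]$.

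Let $B=2+\max\{\varphi(d):\varphi\in\Phi,\ d\ge0,\ s+t\le L\}$. Add the players
$$f_\varphi(d,r)=B+V(r)-\tfrac\gamma2\varphi(d),\qquad\varphi\in\Phi,$$
in any order. Each has $f_\varphi\ge B/2$ on $P_0$. Then add the cut
$$b'-r-\frac\nu4-\frac{\nu(s+t)}{4L}.\tag{5}$$
She deletes all points with $r>b'$ and retains all points of $P$ with $r\le b'-\nu$.

*Retention.* Let $p=(d,r)$ with $d\in D$. Suppose that $r\le c-1$, or that $r=b'-\nu$ and $d$ satisfies the hypothesis of (b). Then $p\in P$, and we show that each player $f_\varphi$ retains it.

Use the box $[0,N]^2\times[0,c]$, on which $f_\varphi$ decreases in each coordinate. Let $p'=(d',r')\in Q$ lie outside the box, with $p'\ge p-\mu\mathbf 1$. Then $V(r')=r'-c\le b-c\le\frac34$ and $\varphi(d'-d)\ge-\mu\varphi(\mathbf 1)$. Also, $V(b'-\nu)=b-c-\frac\gamma2+\nu$. The difference $f_\varphi(p')-f_\varphi(p)$ is therefore at most

- $-\frac14+\mu\varphi(\mathbf 1)$, if $r\le c-1$;
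- $-\nu$, if $r=b'-\nu$ and $\varphi(d'-d)>1$;
- $-\frac\gamma2+\mu\varphi(\mathbf 1)$, if $r=b'-\nu$ and $\varphi(d'-d)\le1$, because $d'$ is then off and $r'\le b-\gamma$.

Each bound is at most $-\mu$ for small $\mu$. This proves (b) and gives the new ceiling over $D$.

*Deletion.* Let $d$, $d'$ and $\varphi$ be as in (a), and let $p=(d,r)$ with $b'-\gamma'<r\le b'$. We show that player $f_\varphi$ deletes $p$. Put $p^\circ=(d',b-\nu)\in P$ and $\bar p=(d',b)$. Then $p^\circ\ge p+\mu\mathbf 1$, and
$$f_\varphi(\bar p)-f_\varphi(p)\ge(b-c)-(c-b'+\gamma')-\tfrac\gamma2(1-\theta)=\gamma' .$$
Let $\kappa\ge3$ bound the ratios between corresponding coefficients of the forms in $\Phi$. Take $\nu$ and $\mu$ so small that $\kappa\nu+\mu\le\gamma'$. It suffices to show that $p^\circ$ is worth $f_\varphi(\bar p)-\kappa\nu$ to player $f_\varphi$.

This is immediate if she is the first player added. Otherwise, the report $Y(w,p^\circ)$ goes to the other new player $f_\psi$, who may garble it. Let the outcome have coordinates $X(w',p'')+O(\eta)$, with $p''=(d'',r'')$ and $r''\le b$. For $\chi\in\{\varphi,\psi\}$, define
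$$\Lambda_\chi=wf_\chi(\bar p)-w'f_\chi(p'')=(w-w')f_\chi(\bar p)+w'\,(V(b)-V(r''))+\tfrac\gamma2\,\chi\big(w'(d''-d')\big).$$
Player $f_\psi$ could have forwarded the report, so $\Lambda_\psi\le w\nu+O(\eta)$.

Each $\Lambda_\chi$ is a positive combination of the same four quantities: $w-w'$, $w'(V(b)-V(r''))$, and the two coordinates of $w'(d''-d')$. By Lemma 6(a), each quantity is at least $-O(\eta)$. For the second, we also use that $V\le V(b)$ on $[b-\nu,b]$ and that $V$ has slopes $O(1)$.

The four coefficients in $\Lambda_\varphi$ are at most $\kappa$ times those in $\Lambda_\psi$, since $B/2\le f_\chi(\bar p)\le3B/2$. Hence
$$\Lambda_\varphi\le\kappa\Lambda_\psi+O(\eta)\le w\kappa\nu+O(\eta),$$
which is the required bound.

If one of the two players is removed, the same proof applies to the remaining one. $\blacksquare$

**Proof of Lemma 5**: *START.* Let $\{k_0\}$ be the singleton, and put $b=K+\frac12$. With $\varphi_1=2s+t$ and $\varphi_2=s+2t$, add the cuts
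$$f_i(d,r)=b-r-\frac{\varphi_i(d-d_{k_0})-\frac12}{8L},\qquad i=1,2,$$
and then the cut (5) with $b$ in place of $b'$.

At points of $P_0$ with $r\le K$, we have $f_i\ge\frac14$. If $\|d-d_{k_0}\|\le\frac1{12}$, then $f_i(d,b-\nu)\ge\frac1{32L}$, so $d$ is on. If $\|d-d_k\|\le\frac1{12}$ with $k\ne k_0$, then $\varphi_i(d-d_{k_0})\ge\frac34$ for some $i$. For that $i$, we have $f_i(d,r)\le-\gamma$ whenever $r>b-\gamma$, so $d$ is off.

*NOT.* Put $\varepsilon'=\varepsilon/10$ and add the cut
$$A+\frac92\varepsilon'-s-t-\frac{\varepsilon'r}{4K+4}.$$
She retains the points of $P$ with $s+t\le A+4\varepsilon'$, and she turns off all addresses with $s+t\ge A+5\varepsilon'$. Now apply Lemma 4 over $\{d\ge0:s+t\le A+2\varepsilon'\}$, with $\theta=\frac12$ and the single form $\varphi=(s+t)/(2L)$.

Let $k\in T$. The address $d'=d_k+2\varepsilon'\mathbf 1$ is on. Every address $d\le d_k+\varepsilon'\mathbf 1$ satisfies $d'\ge d+\mu\mathbf 1$ and $\varphi(d'-d)\le\frac12$, so it is turned off.

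Let $k\notin T$ and $\|d-d_k\|\le\varepsilon'$. Every address $d'\ge d-\mu\mathbf 1$ satisfies $d'\ge d_k-2\varepsilon'\mathbf 1$. So either its coordinates sum to at least $A+5\varepsilon'$, or $\|d'-d_k\|\le7\varepsilon'$. In both cases $d'$ is off, and so $d$ is turned on.

*NOR$(a)$.* Apply Lemma 4 with $\theta=\varepsilon/(6a)$ and the forms
$$\varphi_H(s,t)=\frac s{a+\varepsilon/2}+\frac{4t}\varepsilon,\qquad\varphi_V(s,t)=\varphi_H(t,s).$$
Let $d$ be within $\varepsilon/10$ of the new site $(k,A-a-k)$. Adding $(a,0)$ to this site gives the old site $d_{k+a}$, and adding $(0,a)$ gives $d_k$.

If $k+a\in T$, then $d'=d+(a,\mu)$ is on, and for small $\mu$,
$$\varphi_H(d'-d)\le1-2\theta+4\mu/\varepsilon\le1-\theta .$$

If $k+a\notin T$, consider any address $d'\ge d-\mu\mathbf 1$ with $\varphi_H(d'-d)\le1$. For small $\mu$, it satisfies $d'-d\le(a+\frac34\varepsilon,\frac12\varepsilon)$. Thus $d'\le d_{k+a}+\varepsilon\mathbf 1$, and $d'$ is off by strong storage.

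The same two statements hold for $\varphi_V$, with the coordinates exchanged and $k$ in place of $k+a$. By Lemma 4, $d$ is off if $k$ or $k+a$ belongs to $T$, and on otherwise. The switch is the player for $\varphi_H$. Without her, only the condition on $k$ remains. $\blacksquare$
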